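# The exact approximation threshold for the stable relaxation of stochastic stress-constrained weight minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Evgrafov and Patriksson stabilized the weight minimization of a randomly loaded elastic truss by replacing the stress constraints with a bound δ on the expected, volume-weighted squared overstress. We determine how accurately this relaxed problem can be solved in polynomial time. Fix η > 0 and consider instances with finitely many load scenarios in which δ is at least η times the optimal weight. Let t be the positive root of 2t² = η(1 − t). We prove that an optimal plastic design, multiplied by (1 + t)³/(8t²), is feasible and hence optimal to within this factor. Unless P = NP, no polynomial-time algorithm attains a smaller constant factor, even for plane trusses with zero lower bounds and a fixed, sufficiently large number of scenarios. For zero lower bounds we also classify the load distributions with finite second moments. If the distribution is elliptical up to sign, the problem reduces to one second-order cone program and one scalar equation. For every other distribution it is strongly NP-hard to approximate within some constant factor.

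**Key words** stochastic programming, stress constraints, plastic design, approximation threshold, elliptical distributions

## 1 Introduction

We study the computational cost of designing a light elastic truss whose stresses are to be kept within bounds under a random load. Evgrafov and Patriksson (2003) showed that if the bounds are imposed almost surely, the optimal design can jump under an arbitrarily small change of the probability measure. They proposed a relaxation to meet four requirements: convergence to the original problem, stability, control of the violations, and numerical solvability. Their answer to the last requirement is an approximation by smooth finite-dimensional problems. These problems are nonconvex, and the construction of efficient methods was left to later research.

This paper determines what such methods can guarantee. We find the best approximation factor attainable in polynomial time, as an explicit function of the relative size of the relaxation parameter. For zero lower bounds, we also identify the load distributions under which the problem is convex in disguise, and prove that all the others are hard.

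A *design* is a vector $x\in\mathbb R^m_+$ of bar volumes. Its weight is $w(x)=\sum_i x_i$, and $\mathcal I(x)=\{i\mid x_i>0\}$. We normalize the Young modulus and the stress limit to one, and write $s_i$ for the force in bar $i$ multiplied by its length. Under a load $f$, the truss takes the state $s(x,f)$ that minimizes the complementary energy $\frac12\sum_{i\in\mathcal I(x)}s_i^2/x_i$ subject to $\sum_{i\in\mathcal I(x)}b_is_i=f$. The relaxed problem is

$$
(\mathcal P^\delta)\qquad \min_{x\ge\underline x}\ w(x)\quad\text{s.t.}\quad \mathbb E\sum_{i\in\mathcal I(x)}\frac{[\,|s_i(x,f)|-x_i\,]_+^2}{x_i}\le\delta ,
$$

where the state is required to exist almost surely. For $\delta=0$ this is the original stress-constrained problem. We write $\operatorname{val}(\cdot)$ for optimal values. The data are as follows:

- $B=(b_1,\dots,b_m)\in\mathbb R^{n\times m}$ has rank $n$, and $b_i^Tu$ is the strain of bar $i$ under the displacement $u$.
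- The load is $f=F\xi$, where $0\ne F\in\mathbb R^{n\times d}$. The random vector $\xi\in\mathbb R^d$ has a law $\mu$ for which $\Sigma=\mathbb E\,\xi\xi^T$ is finite and positive definite. Every nonzero square-integrable load has this form.
- $\underline x\ge0$ is a vector of lower bounds.

An instance is *rational* if $B$, $F$ and $\underline x$ are rational. It is a *scenario instance* if, in addition, $\mu$ gives rational probabilities to the $d$ coordinate vectors, so that the columns of $F$ are the load cases.

A *plane truss* is a rational instance given by distinct nodes in $\mathbb Q^2$, each of them free, pinned, or on a horizontal roller. The bar between nodes $a$ and $a'$ has strain $\langle u_a-u_{a'},a-a'\rangle/|a-a'|^2$. As usual for ground structures, bars may intersect, and they interact only through their end nodes.

## 2 How good is a plastic design?

Call $(x,S)$ a *static pair* if $x\ge\underline x$, the matrix $S\in\mathbb R^{m\times d}$ satisfies $BS=F$, and its rows vanish outside $\mathcal I(x)$. From now on $s_i\in\mathbb R^d$ denotes row $i$ of $S$. The *violation* of the pair is

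$$
\Gamma(x,S)=\sum_{i\in\mathcal I(x)}x_i\,\phi(s_i/x_i),\qquad \phi(a)=\mathbb E\,[\,|\langle a,\xi\rangle|-1\,]_+^2 .
$$

The pair is *elastic* if $S=XB^TU$ for some $U\in\mathbb R^{n\times d}$, where $X=\operatorname{diag}(x)$. This is the optimality condition for the complementary energy, so it says that $s(x,F\xi)=S\xi$. Thus $(\mathcal P^\delta)$ minimizes the weight over the elastic pairs with $\Gamma\le\delta$.

Dropping the elasticity condition gives the *plastic design problem*

$$
(\mathcal S^\delta)\qquad \min\ w(x)\quad\text{s.t.}\quad (x,S)\text{ is a static pair},\quad \Gamma(x,S)\le\delta .
$$

It is convex, and $\operatorname{val}(\mathcal S^\delta)\le\operatorname{val}(\mathcal P^\delta)$. For scenario instances it is a second-order cone program. For a single load, $\underline x=0$ and $\delta=0$, the two values coincide (Dorn *et al.* 1964). With several loads they need not.

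*Example 1 (Three-bar truss).* Join a free node to three pins by bars of unit length at mutual angles of 120°, so that $b_1+b_2+b_3=0$. Let $b_1,b_2,b_3$ also be three equiprobable loads. The static pair $x=\frac12\mathbf 1$, $S=I-\frac12\mathbf 1\mathbf 1^T$ has weight $3/2$ and no violation. In an elastic pair, however, $S$ is a projection of rank two and has trace two. By Lemma 3 below, every elastic pair of weight $3/2$ has violation at least $1/18$.

The largest possible loss of this kind can be computed exactly. For $\eta\ge0$, let $t\in[0,1)$ be the root of $2t^2=\eta(1-t)$, and put

$$
\Theta(\eta)=\frac{(1+t)^3}{4(1-t)},\qquad \rho(\eta)=\frac{\Theta(\eta)}{\eta}=\frac{(1+t)^3}{8t^2}\quad(\eta>0).\tag{1}
$$

Then $\Theta(0)=1/4$ and $\rho>1$. Moreover, $\rho(\eta)\sim1/(4\eta)$ as $\eta\to0$, and $\rho(\eta)-1\sim1/\eta$ as $\eta\to\infty$.

**Table 1** Values of the threshold

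| $\eta$ | 1/120 | 1/10 | 1/3 | 1 | 32/5 |
|---|---|---|---|---|---|
| $\rho(\eta)$ | 38.38… | 5.4 | 2.66… | 1.6875 | 1.139… |

We show that a static pair of weight $W$ and violation $\eta W$ yields, for every $\lambda\ge1$, an elastic pair of weight $\lambda W$ and violation at most $\Theta(\eta)W/\lambda$. The main result is that this trade-off cannot be improved in polynomial time unless P = NP, even when an *elastic* pair of weight at most $W$ and violation at most $\eta W$ is known to exist.

The difficulty of stress-constrained design has mostly been studied through singular topologies (Sved and Ginos 1968; Kirsch 1990) and their regularization (Cheng and Guo 1997; Stolpe and Svanberg 2001). Yates *et al.* (1982) proved NP-hardness for member sizes taken from a discrete set; our sizes are continuous. Stochastic programs can also be hard because expectations are hard to evaluate (see Buchheim 2026), but that plays no role here. We know of no published approximation guarantee or hardness result for $(\mathcal P^\delta)$.

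The plan of converting every gap of a convex relaxation into a hardness result follows Raghavendra (2008), who carried it out for constraint satisfaction under the Unique Games Conjecture. Our reduction is different and needs no such conjecture. Other borrowed ideas are credited where they are used.

Section 3 collects the tools. Section 4 proves the trade-off and shows that it is sharp. Section 5 converts gaps into hardness, and Sect. 6 deduces the main result, Theorem 3. Section 7 classifies the load distributions.

## 3 Auxiliary results

Let $\sigma_-^2$ and $\sigma_+^2$ be the smallest and largest eigenvalues of $\Sigma$. For matrices whose rows vanish outside $\mathcal I(x)$, put $\|S\|_x^2=\sum_{i\in\mathcal I(x)}|s_i|^2/x_i$. The first lemma is a form of the hypercircle principle of Prager and Synge (1947).

**Lemma 1.** *Let $(x,S)$ be a static pair. There is exactly one elastic pair $(x,S(x))$; denote its violation by $\Gamma(x)$. For every $U\in\mathbb R^{n\times d}$,*

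$$
\sigma_-\|S\|_x\le w(x)^{1/2}+\Gamma(x,S)^{1/2},\tag{2}
$$

$$
\Gamma(x)^{1/2}\le\Gamma(x,S)^{1/2}+\sigma_+\|S-XB^TU\|_x.\tag{3}
$$

*Proof.* In the inner product of $\|\cdot\|_x$ we have $\langle S',XB^TU\rangle_x=\operatorname{tr}(U^TBS')$. The orthogonal complement of the subspace $\{XB^TU\}$ is therefore $\{S'\mid BS'=0\}$. Hence $S(x)$ exists, is unique, and is the orthogonal projection of $S$ onto $\{XB^TU\}$. In particular, $\|S-S(x)\|_x\le\|S-XB^TU\|_x$.

Now apply the triangle inequality in the $L^2$ space of the measure $x\otimes\mu$. The bound $|r|\le1+[|r|-1]_+$ gives (2). The function $r\mapsto[|r|-1]_+$ is 1-Lipschitz, which gives (3). ∎

The next lemma extends the existence argument of Evgrafov and Patriksson (2003) to varying data.

**Lemma 2.** *Fix $\mu$ and $\underline x$. Let $(B^l,F^l)\to(B,F)$, and suppose that each set of columns has the same rank in $B^l$ as in $B$. Suppose that the instances $(B^l,F^l)$ have elastic pairs $(x^l,S^l)$ with $\limsup w(x^l)\le W$ and $\limsup\Gamma(x^l,S^l)\le\delta$. Then $(B,F)$ has an elastic pair with $w\le W$ and $\Gamma\le\delta$.*

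*Proof.* By (2), $|s_i^l|^2\le Cx_i^l$ for a constant $C$. A subsequence therefore converges to a static pair $(x,S)$ of $(B,F)$. The terms of $\Gamma$ indexed by $\mathcal I=\mathcal I(x)$ converge and the others are nonnegative, so $\Gamma(x,S)\le\delta$.

The matrix with rows $s_i^l/x_i^l$, $i\in\mathcal I$, has its columns in the range of $(B^l_{\mathcal I})^T$. Since the ranks agree, these ranges converge to the range of $B_{\mathcal I}^T$. Thus the limit pair is elastic. ∎

In particular, $(\mathcal P^\delta)$ has an optimal solution whenever it is feasible. The first half of the proof gives the same for $(\mathcal S^\delta)$.

The following estimate holds for all designs at once. Trace arguments of this type, combined with equiangular vectors, are classical in the theory of projection constants (König *et al.* 1983).

**Lemma 3.** *Suppose that $F=\kappa B$ with $\kappa>0$, and that the $d=m$ scenarios are equiprobable. Then every elastic pair satisfies*

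$$
\Gamma(x)\ge\frac{[\kappa n-w(x)]_+^2}{m\,w(x)} .
$$

*Proof.* The matrix $BXB^TU=\kappa B$ has rank $n$, so $BXB^T$ is invertible. Hence $S=\kappa XB^T(BXB^T)^{-1}B$ and $\operatorname{tr}S=\kappa n$. Counting only bar $i$ in scenario $i$, we get $m\Gamma(x)\ge\sum_{i\in\mathcal I(x)}[S_{ii}-x_i]_+^2/x_i$. The Cauchy–Schwarz inequality completes the proof. ∎

To make this estimate sharp for every $\eta$, we need nearly equiangular systems of every rational redundancy. We adapt the Steiner construction of Fickus *et al.* (2012), replacing its cliques by signed Johnson graphs. Two published results are used.

- (Wilson 1976.) Let $J$ be a graph with at least one edge. For all sufficiently large $v$, the edges of the complete graph $K_v$ can be partitioned into copies of $J$, provided that the number of edges of $J$ divides $\binom v2$ and the greatest common divisor of its degrees divides $v-1$.
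- (Paley 1933.) If $r-1$ is a prime congruent to 3 modulo 4, there is a matrix $H\in\{\pm1\}^{r\times r}$ with $HH^T=rI$.

**Lemma 4.** *Let $p\in(0,1)$ be rational. For infinitely many $m$ there is a rational orthogonal projection $\Pi\in\mathbb Q^{m\times m}$ whose diagonal entries equal $p$ and whose other entries lie in $\{0,\pm\gamma_m\}$, where $\gamma_m>0$ is rational and $m\gamma_m^2\to p(1-p)$.*

*Proof.* Write $p=j/k$. On the exterior algebra of $\mathbb R^k$, let $\partial$ be contraction with the vector $\mathbf 1$. Then $\partial^2=0$ and $\partial\partial^T+\partial^T\partial=kI$. It follows that $Q=\partial^T\partial/k$, restricted to $\Lambda^j\mathbb R^k$, is an orthogonal projection.

The standard basis of $\Lambda^j\mathbb R^k$ is indexed by the $M=\binom kj$ subsets of size $j$. In this basis $Q$ has diagonal $p$. An off-diagonal entry is $\pm1/k$ if the two subsets share $j-1$ elements, and zero otherwise. The graph $J$ of nonzero off-diagonal entries is regular of degree $\Delta=j(k-j)$.

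By Dirichlet's theorem there are infinitely many multiples $r$ of $4M$ for which $r-1$ is prime. Take a large such $r$, let $H$ be Paley's matrix, and put $v=r\Delta+1$. Wilson's conditions hold, because $\binom v2/(M\Delta/2)=vr/M$. Partition $K_v$ into copies of $J$. Each vertex lies in exactly $r$ copies.

Index $m=vr$ coordinates by the pairs consisting of a vertex and a copy that contains it. Let $\Pi_0$ be the direct sum of one matrix $Q$ for each copy. Now group the coordinates by vertices. The diagonal $r\times r$ blocks of $\Pi_0$ are $pI$. Every other block has exactly one nonzero entry, equal to $\pm1/k$, because each edge of $K_v$ lies in exactly one copy. Therefore

$$
\Pi=\tfrac1r\,(I_v\otimes H)\,\Pi_0\,(I_v\otimes H)^T
$$

is an orthogonal projection with diagonal blocks $pI$, and all entries of its other blocks are $\pm\gamma_m$ with $\gamma_m=1/(kr)$. Finally, $m\gamma_m^2=(r\Delta+1)/(k^2r)\to p(1-p)$. ∎

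The last lemma realizes an arbitrary rational matrix in the plane. The use of trusses to impose prescribed linear relations is a known idea; see, e.g., Camar-Eddine and Seppecher (2003).

**Lemma 5.** *Let $b_1,\dots,b_m\in\mathbb Q^n$. There is a plane ground structure with rational nodes, $n$ input rollers and $m$ distinct output rollers, with the following properties. The input displacements $u$ and the bar strains $z$ together form linear coordinates on its displacement space. In these coordinates, output $i$ has displacement $b_i^Tu+c_i^Tz$ for some rational vector $c_i$.*

*Proof.* Begin with the inputs, one pinned node and no bars. Say that a node *carries* a linear form $\ell$ if its displacement is $(\ell(u),0)$ whenever $z=0$.

Suppose that distinct nodes $a,a'$ carry $\ell,\ell'$, and let $\theta\in\mathbb Q$. Add a free node $q$ off the line $aa'$, with an abscissa different from those of $a$ and $a'$, and join it to both. The two new bars have slopes $\beta\ne\beta'$. When $z=0$, the displacement $(u_1^q,u_2^q)$ of $q$ satisfies

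$$
u_1^q+\beta u_2^q=\ell(u),\qquad u_1^q+\beta'u_2^q=\ell'(u).
$$

Join $q$ to a new roller by a bar of slope $\theta\beta+(1-\theta)\beta'$. This roller carries $\theta\ell+(1-\theta)\ell'$.

For given old displacements, the three new strains correspond bijectively to the three new displacement components. Hence $(u,z)$ remains a coordinate system. The pinned node carries $0$, so repeated steps produce rational multiples and sums of carried forms. Each form $b_i^Tu$ can thus be obtained at a new roller. ∎

## 4 Weight versus violation

The next bound does not depend on the ground structure, the lower bounds or the load distribution.

**Theorem 1.** *Let $\eta\ge0$, and let $(x,S)$ be a static pair with $w(x)\le W$ and $\Gamma(x,S)\le\eta W$. Then*

$$
\Gamma(\lambda x)\le\Theta(\eta)\,W/\lambda\qquad\text{for every }\lambda\ge1 .
$$

*Proof.* Write $S(x)=XB^TU$, and note that $S(\lambda x)=S(x)$. Fix $\xi$. For $i\in\mathcal I(x)$ put $a_i=\langle s_i,\xi\rangle/x_i$ and $q_i=b_i^TU\xi$. Since $BS(x)=BS$,

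$$
\sum_{i\in\mathcal I(x)}x_i\,q_i(q_i-a_i)=0.\tag{4}
$$

Let $0<t\le1$, $c=(1+t)/2$ and $r_i=[|a_i|-1]_+$. Using $c\le\lambda$ and $|a_i|\le1+r_i$, we obtain

$$
\begin{aligned}
[\,|q_i|-\lambda\,]_+^2&\le(|q_i|-c)^2+\frac{(t|q_i|-cr_i)^2}{t}\\
&=(1+t)\bigl(q_i^2-|q_i|(1+r_i)\bigr)+c^2(1+r_i^2/t)\\
&\le(1+t)\,q_i(q_i-a_i)+c^2(1+r_i^2/t).
\end{aligned}
$$

Multiply by $x_i$, sum over $i$, use (4), and take expectations. This gives

$$
\lambda\,\Gamma(\lambda x)=\mathbb E\sum_i x_i[\,|q_i|-\lambda\,]_+^2\le\frac{(1+t)^2}{4}\Bigl(1+\frac\eta t\Bigr)W .
$$

For $\eta>0$ choose $t$ as in (1); then $1+\eta/t=(1+t)/(1-t)$. For $\eta=0$ let $t\to0$. ∎

One might expect to gain by redistributing the material, or by deleting bars, instead of scaling uniformly. In the worst case there is no gain.

**Proposition 1.** *Let $\eta\ge0$, $\lambda\ge1$ and $0\le\delta'<\Theta(\eta)/\lambda$. There is a scenario instance with equal probabilities and $\underline x=0$ that has a rational static pair with*

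$$
w(x^*)<1,\qquad\Gamma(x^*,S^*)\le\eta\,w(x^*),
$$

*and for which $\operatorname{val}(\mathcal P^{\delta'})>\lambda$.*

*Proof.* By continuity we can choose rational $t\in[0,1)$ and $\theta\in(0,1)$ such that

$$
\frac{2t^2}{1-t}\le\eta,\qquad \lambda\delta'<\theta^2\frac{(1+t)^3}{4(1-t)}.\tag{5}
$$

Put $p=(1+t)/2$ and $\beta=t\sqrt{(1+t)/(1-t)}$. Take $\Pi$ from Lemma 4, and let the rows of $B$ be a rational basis of its range. Then $n=pm$ and $B\Pi=B$. With $\beta_m=\lfloor\beta\sqrt m\rfloor$, define

$$
x^*=\frac\theta m\mathbf 1,\qquad S^*=\frac\theta m\Bigl(\frac{1+t}{\gamma_m}(\Pi-pI)+\beta_mI\Bigr),\qquad F=BS^* .
$$

In each of the $m$ scenarios, one bar has static stress $\beta_m$, and all others have static stress at most $1+t$ in absolute value. Hence $w(x^*)=\theta$ and

$$
\Gamma(x^*,S^*)\le\theta\,(t^2+\beta^2)=\theta\,\frac{2t^2}{1-t}\le\eta\theta .
$$

Furthermore, $F=\kappa B$ with $\kappa=\frac\theta m\bigl((1+t)(1-p)/\gamma_m+\beta_m\bigr)$. As $m\to\infty$,

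$$
\frac{\kappa n}{\sqrt m}\longrightarrow\theta\Bigl((1+t)\sqrt{p(1-p)}+p\beta\Bigr)=\theta\,\frac{1+t}{2}\sqrt{\frac{1+t}{1-t}} .
$$

By Lemma 3, every elastic pair of weight at most $\lambda$ has violation at least $[\kappa n-\lambda]_+^2/(m\lambda)$. By (5), this exceeds $\delta'$ for large $m$. ∎

## 5 From gaps to hardness

We say that it is *strongly NP-hard to distinguish* two properties if a polynomial-time reduction from an NP-complete problem produces instances with the first property on yes-instances and with the second on no-instances, and all numerators and denominators in its output are polynomially bounded.

The reduction anchors each bar of a fixed instance in a small, light structure that we call a lock. If a given set cover problem is solvable, the designer can open the locks so that each exerts a prescribed force and moves freely. The truss then realizes the plastic design. Otherwise the locks are almost rigid in every design of bounded weight and violation, and the truss behaves like the original elastic one.

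**Theorem 2.** *Fix a law $\mu$, a rational instance $(B,F)$ with $\underline x=0$, and a rational static pair $(x^*,S^*)$ of that instance. Let $W'>0$ and $\delta'\ge0$ be such that the instance has $\operatorname{val}(\mathcal P^{\delta'})>W'$. Let $W>w(x^*)$ and $\delta>\Gamma(x^*,S^*)$; if $\mu$ has bounded support, $\delta=\Gamma(x^*,S^*)$ is also allowed. Then, for plane trusses with law $\mu$ and $\underline x=0$, it is strongly NP-hard to distinguish*

$$
\operatorname{val}(\mathcal P^{\delta})\le W\qquad\text{from}\qquad\operatorname{val}(\mathcal P^{\delta'})>W' .
$$

*Proof.* We reduce from Set Cover (Karp 1972). We are given sets $A_1,\dots,A_M$ with union $\{1,\dots,L\}$ and an integer $1\le k\le M$, and must decide whether $k$ of the sets have the same union. A *constant* will mean a number that depends only on the data in the theorem.

*Step 1: the lock.* Form a graph $\mathcal H$ with a root, a ground vertex, one vertex for each set and one for each element. Join each set to the root, to the ground and to its elements. The graph is connected. Let it have $V$ vertices and $E$ edges, and number the vertices $0,\dots,V-1$, with the root numbered $0$.

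Give each vertex $l$ other than the ground an integer charge:

$$
\nu_l=\begin{cases}1&\text{for a set},\\ M+1&\text{for an element},\\ -k-(M+1)L&\text{for the root}.\end{cases}
$$

Let $Z$ be a connected vertex set that contains the root but not the ground. Its total charge is zero exactly when it contains $k$ sets and all $L$ elements. By connectedness, these $k$ sets then form a cover.

*Step 2: the truss.* Take the structure of Lemma 5 for the columns of $B$, and call its bars *links*. Shrink it towards the origin by a small factor $h$, to be chosen in Step 4. We keep the linear functions $u$ and $z$ of the nodal displacements unchanged, so link $j$ now has strain $z_j/h$.

For each output node $o_i$ make a copy of $\mathcal H$, with vertex $l$ placed at

$$
o_i-(1,0)+c_0h\,\bigl(l/V,\ l^2/V^2\bigr).
$$

Here $c_0\le1/5$ is a positive rational constant, small enough that different copies have no common node. For small $h$, all nodes are distinct. Pin each ground vertex, put the other vertices on rollers, and turn the edges into bars. Write $y_{il}$ for the horizontal displacement of vertex $l$ in lock $i$; it is zero at the ground.

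Join $o_i$ to the root of lock $i$ by the *main bar* $i$. It is horizontal, has unit length, and has strain

$$
b_i^Tu+c_i^Tz-y_{i0}.\tag{6}
$$

Call the links and lock bars *auxiliary*. An auxiliary bar $e$ has strain $\kappa_e\zeta_e$, where $\zeta_e$ is either $z_j$ or a difference $y_{il}-y_{il'}$ with $l>l'$. The lock bars have slopes between 0 and 2, and therefore

$$
1/h\le\kappa_e\le V/(c_0h).
$$

If all strains vanish, then $z=0$, $y=0$ and $B^Tu=0$. The new ground structure thus has full rank.

Let $\mathbf e$ be the first coordinate vector of $\mathbb R^d$, and let $R$ be an integer to be chosen in Step 3. Define the load by prescribing its work on the displacement $(u,z,y)$ to be

$$
\Bigl\langle\xi,\ F^Tu+R\Bigl(\sum_jz_j+\sum_{i,l}\nu_ly_{il}\Bigr)\mathbf e-\sum_iy_{i0}s_i^*\Bigr\rangle .
$$

Write $s_i\in\mathbb R^d$ for the force rows of the main bars, and put $\tau_e=\kappa_es_e\in\mathbb R^d$ for the auxiliary bars. Comparing the coefficients of $u$, $z$ and $y$ gives the equilibrium equations

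$$
\sum_ib_is_i^T=F,\tag{7}
$$

$$
\tau_j=R\,\mathbf e-\sum_ic_{ij}s_i\quad\text{for each link }j,\tag{8}
$$

$$
(\operatorname{div}\tau)_{il}=R\nu_l\,\mathbf e+\mathbf 1_{\{l=0\}}(s_i-s_i^*)\quad\text{for each non-ground vertex }l\text{ of lock }i.\tag{9}
$$

Here $\operatorname{div}$ is the net outflow, with edges directed from the higher to the lower vertex number.

*Step 3: no cover exists.* By Lemma 2, there is a constant $\delta''>\delta'$ such that the fixed instance has no elastic pair with $w\le W'$ and $\Gamma\le\delta''$. Put

$$
C=(\sqrt{W'}+\sqrt{\delta'})/\sigma_-,\qquad\bar c=1+\max_{i,j}|c_{ij}| .
$$

Choose a constant $T>0$, and then an integer $R=O(E)$, such that

$$
\sqrt{\delta'}+\sigma_+\sqrt{W'}\,\bar c\,C^2/T\le\sqrt{\delta''},\qquad R>TE+\bar c\,C\sqrt{W'}+\max_i|s_i^*| .\tag{10}
$$

Suppose that the plane truss has an elastic pair with $w\le W'$ and $\Gamma\le\delta'$. Its displacement matrix has coordinates $U\in\mathbb R^{n\times d}$ and $z_j,y_{il}\in\mathbb R^d$. By (2), $\|S\|_x\le C$. The Cauchy–Schwarz inequality then gives $\sum_i|s_i|\le C\sqrt{W'}$.

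A present auxiliary bar satisfies $s_e=x_e\kappa_e\zeta_e$, so $|s_e|^2/x_e=|\tau_e||\zeta_e|$. Call an auxiliary bar *tight* if $|\tau_e|\ge T$. Tight bars are present, and hence

$$
\sum_{e\text{ tight}}|\zeta_e|\le C^2/T.\tag{11}
$$

By (8) and (10), every link is tight.

We claim that in each lock a path of tight bars joins the root to the ground. Otherwise, let $Z$ be the set of vertices reachable from the root of lock $i$ along tight bars. Since no cover exists, the total charge of $Z$ is a nonzero integer. No bar leaving $Z$ is tight. Summing (9) over $Z$ therefore gives $R\le TE+|s_i|+|s_i^*|$, contrary to (10).

It follows from (11) that $|y_{i0}|+\sum_j|z_j|\le C^2/T$ for every $i$. By (6), the main bars satisfy

$$
s_i=x_i(U^Tb_i+r_i),\qquad|r_i|\le\bar c\,C^2/T .
$$

By (7), their volumes and forces form a static pair of the fixed instance, with $w\le W'$ and $\Gamma\le\delta'$. By (3) and (10), the elastic pair with the same volumes has violation at most $\delta''$. This contradicts the choice of $\delta''$. Thus the plane truss has $\operatorname{val}(\mathcal P^{\delta'})>W'$, whatever the value of $h$.

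*Step 4: a cover exists.* Keep all links. In each lock keep the edges from the root to the $k$ chosen sets, one edge from each element to a chosen set containing it, and the edges from the remaining sets to the ground. These edges form a spanning forest with two components, and the component of the root has total charge zero.

Set $x_i=x_i^*$ and $s_i=s_i^*$ for the main bars. Then (7) holds, and (8)–(9) have a solution supported on the kept bars, with

$$
|\tau_e|\le T_1:=R\sum_l|\nu_l|+\sum_{i,j}|c_{ij}||s_i^*| .
$$

Give each kept auxiliary bar the volume $x_0=(W-w(x^*))/N$, where $N$ is the total number of auxiliary bars. Give the others volume zero. The resulting static pair has weight at most $W$.

The pair is also elastic. Indeed, put $U=0$ and choose each $z_j$ to give link $j$ its required strain $s_j/x_0$. Choose $y_{i0}$ to give main bar $i$ its required strain, or put $y_{i0}=0$ if that bar is absent. The remaining $y_{il}$ are then determined along the two trees, starting from the root and from the ground.

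It remains to bound the violation. There is a constant $\varrho>0$ with

$$
(W-w(x^*))\max_{|a|\le\varrho}\phi(a)\le\delta-\Gamma(x^*,S^*).
$$

This holds because $\phi$ is continuous with $\phi(0)=0$, and vanishes near $0$ when $\mu$ has bounded support. Let $1/h$ be a polynomially bounded integer, large enough for Step 2 and such that $hT_1/x_0\le\varrho$. This choice does not depend on the cover. Every kept auxiliary bar now has $|s_e|/x_0\le\varrho$, so the total violation is at most $\delta$.

Since $R$, $V$, $1/h$ and the charges are polynomially bounded integers, all node coordinates and loads have polynomially bounded numerators and denominators. ∎

It follows that, for any fixed law and zero lower bounds, no lower bound computable in polynomial time has a better worst-case ratio than the plastic one, unless P = NP.

**Corollary 1.** *Fix $\mu$, $\delta>0$ and $c\ge1$. Suppose that some rational instance with $\underline x=0$ has $\operatorname{val}(\mathcal P^\delta)>c\operatorname{val}(\mathcal S^\delta)$. Then there is $W>0$ such that, for plane trusses with law $\mu$ and $\underline x=0$, it is strongly NP-hard to distinguish $\operatorname{val}(\mathcal P^\delta)\le W$ from $\operatorname{val}(\mathcal P^\delta)>cW$.*

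*Proof.* Slightly increase all the volumes in an optimal static pair. Then $x>0$ and $\Gamma<\delta$. Rational solutions of $BS=F$ are dense among all solutions, so the pair may be taken rational. Apply Theorem 2 with $W$ slightly above its weight, $W'=cW$ and $\delta'=\delta$. ∎

The hardness persists for the smooth $\varepsilon$-perturbed problems of Evgrafov and Patriksson (2003), in which no bar may vanish.

*Remark 1.* If $\delta>\Gamma(x^*,S^*)$, then Theorem 2 also holds for plane trusses with $\underline x=\varepsilon\mathbf 1$, where $1/\varepsilon$ is a polynomially bounded integer supplied by the reduction.

*Proof.* Run the construction with slightly smaller $W$ and $\delta$. Lower bounds do not affect the conclusion of Step 3.

In Step 4, the displacements are bounded by a constant. Hence the strains $a_e\in\mathbb R^d$ of all bars, present or absent, are polynomially bounded. Apply (3) to the static pair $(x+\varepsilon\mathbf 1,S)$ and the same displacements. Since $\Gamma(x+\varepsilon\mathbf 1,S)\le\Gamma(x,S)$, we get

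$$
\Gamma(x+\varepsilon\mathbf 1)^{1/2}\le\Gamma(x)^{1/2}+\sigma_+\Bigl(\varepsilon\sum_e|a_e|^2\Bigr)^{1/2}.
$$

An inverse-polynomial $\varepsilon$ keeps both the weight and the violation within the required bounds. ∎

## 6 The approximation threshold

We now combine the preceding results. Algorithms are required to return rational designs.

**Theorem 3.**

*(i) Let $\eta\ge0$, $\lambda\ge1$ and $0\le\delta'<\Theta(\eta)/\lambda$. There is a number $d$ such that, for plane trusses with $\underline x=0$ and $d$ equiprobable scenarios, it is strongly NP-hard to distinguish*

$$
\operatorname{val}(\mathcal P^{\eta})\le1\qquad\text{from}\qquad\operatorname{val}(\mathcal P^{\delta'})>\lambda .
$$

*If instead $\delta'\ge\Theta(\eta)/\lambda$, the convex problem separates the two cases on all instances: $\operatorname{val}(\mathcal S^\eta)\le1$ holds in the first and fails in the second.*

*(ii) Fix $\eta>0$, and consider scenario instances with arbitrary lower bounds and a rational $\delta\ge\eta\operatorname{val}(\mathcal P^\delta)$. For every constant $\lambda>\rho(\eta)$, a feasible design of weight at most $\lambda\operatorname{val}(\mathcal P^\delta)$ can be computed in polynomial time. For $1\le\lambda<\rho(\eta)$ this is impossible unless P = NP, even for plane trusses with $\underline x=0$ and a number of equiprobable scenarios that depends only on $\eta$ and $\lambda$.*

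*Proof.* (i) Apply Theorem 2 to the instance of Proposition 1, with $W=1$, $\delta=\eta$ and $W'=\lambda$. The last assertion follows from $\operatorname{val}(\mathcal S^\eta)\le\operatorname{val}(\mathcal P^\eta)$ and Theorem 1.

(ii) We first solve $(\mathcal S^\delta)$ approximately. Any rational solution of $BS=F$ gives an upper bound on its value. Since $F\ne0$, inequality (2) gives a positive lower bound on the value, and it also bounds $S$. All these bounds have polynomial bit size. Raising the lower bounds $\underline x_i$ by $\tau>0$ costs at most $m\tau$ in weight and makes $\Gamma$ Lipschitz on the relevant region.

For fixed $\epsilon>0$, the ellipsoid method (Grötschel *et al.* 1988), applied in the affine space $BS=F$, therefore yields in polynomial time a rational static pair with

$$
w(x)\le(1+\epsilon)\operatorname{val}(\mathcal S^\delta),\qquad\Gamma(x,S)\le(1+\epsilon)\delta .
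$$

This pair satisfies the hypotheses of Theorem 1 with $W=(1+\epsilon)\delta/\eta$. Hence $\lambda_0x$ is feasible in $(\mathcal P^\delta)$ whenever $\lambda_0\ge(1+\epsilon)\rho(\eta)$. If $\lambda>\rho(\eta)$, choose $\epsilon$ and a rational $\lambda_0$ so that also $(1+\epsilon)\lambda_0\le\lambda$. This is the required algorithm. With $\epsilon=0$, the argument shows that an optimal plastic design multiplied by $\rho(\eta)$ is feasible.

Now let $1\le\lambda<\rho(\eta)$. Choose a rational $\delta'\ge\eta$ with $\lambda\delta'<\Theta(\eta)$. Run a hypothetical algorithm, with parameter $\delta'$ and for its polynomial time bound, on the instances from (i). A yes-instance has $\operatorname{val}(\mathcal P^{\delta'})\le1$, so it belongs to the class considered, and the algorithm returns a feasible design of weight at most $\lambda$. A no-instance has no such design. The weight and violation of a rational design can be checked exactly in polynomial time, so we could decide Set Cover. ∎

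The case $\eta=0$ bears directly on the choice of the relaxation parameter. Suppose that a scenario instance has an unrelaxed feasible design of weight $W$. If $\delta\ge W/4$, the linear program $(\mathcal S^0)$ gives a design that is no heavier and is feasible in $(\mathcal P^\delta)$. If $\delta=cW$ for a constant $c<1/4$, finding such a design is NP-hard.

## 7 Dependence on the probability measure

Theorem 3 takes the worst case over load distributions. We now fix the distribution and let the truss vary. Throughout this section, $\underline x=0$.

Call $\mu$ *elliptical up to sign* if the law of $|\langle a,\xi\rangle|$ depends on $a$ only through $a^T\Sigma a$. Equivalently, $\xi$ multiplied by an independent fair sign is a linear image of a rotation-invariant vector. Every law on $\mathbb R$ has this property, and so does every centred Gaussian law.

We shall use the convex conjugate $\psi=\phi^*$. The function $\phi$ is even, convex and continuously differentiable, and

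$$
\sigma_-|a|-1\le\phi(a)^{1/2}\le\sigma_+|a| .
$$

Hence $\psi$ is finite, even and convex, with $\psi(0)=0$ and $\psi(g)\ge|g|^2/(4\sigma_+^2)$.

If $\psi$ is differentiable at $g$, then $a=\nabla\psi(g)$ is the only point of equality in Fenchel's inequality $\phi(a)+\psi(g)\ge\langle a,g\rangle$. For this $a$ we have

$$
g=\nabla\phi(a),\qquad\psi(g)=\langle a,\nabla\phi(a)\rangle-\phi(a)=\mathbb E\,[\langle a,\xi\rangle^2-1]_+ .\tag{12}
$$

**Lemma 6.** *Suppose that $\mu$ is not elliptical up to sign. Then there are $c>0$, differentiability points $g_1,\dots,g_k$ of $\psi$ with $\psi(g_j)=c$, and nonzero numbers $\alpha_j$ such that*

$$
\sum_j\alpha_jg_j=0,\qquad\sum_j\alpha_j\nabla\psi(g_j)\ne0 .
$$

*Proof.* Necessarily $d\ge2$. Suppose that no such points exist. Then, for each $c>0$, the gradient $\nabla\psi$ agrees with a linear map $M_c$ on the set $D_c$ of differentiability points in $\{\psi=c\}$.

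For a unit vector $\theta$, define $r(c,\theta)>0$ by $\psi(r\theta)=c$. The map $c\mapsto r(c,\theta)$ and its inverse are locally Lipschitz on $(0,\infty)$. A convex function is differentiable almost everywhere, so $r(c,\theta)\theta\in D_c$ for almost every $(c,\theta)$. Call $c$ *good* if this holds for almost every $\theta$. By Fubini's theorem, almost every $c$ is good.

Fix a good $c$, write $M=M_c$, and let $N$ be the norm whose unit ball is $\{\psi\le c\}$. Convexity gives $\langle g,Mg\rangle\ge c$ on $D_c$, and hence on the whole level set. At a point $g\in D_c$, the outer normals of the unit ball are the positive multiples of $Mg$. By homogeneity,

$$
\nabla\log N(g)=\frac{Mg}{\langle g,Mg\rangle}\quad\text{for almost every }g\ne0 .
$$

Put $M^-=(M-M^T)/2$. The locally Lipschitz function

$$
\chi(g)=\log N(g)-\tfrac12\log\langle g,Mg\rangle
$$

has gradient $M^-g/\langle g,Mg\rangle$ almost everywhere. This field is continuous, so $\chi$ is continuously differentiable away from $0$.

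For orthonormal $u,u'$, the derivative of $\chi$ along the circle $g=u\cos\tau+u'\sin\tau$ is $\langle u',M^-u\rangle/\langle g,Mg\rangle$. Its integral over a period is zero, so $M^-=0$ and $\chi$ is constant. Thus $N$ is a Euclidean norm, and $\langle g,\nabla\psi(g)\rangle$ has a constant value $K(c)>0$ on $D_c$.

It follows that $\partial_c\log r(c,\theta)=1/K(c)$ for almost every $(c,\theta)$. Integrate from a good level $c_0$. The ratio $r(c,\theta)/r(c_0,\theta)$ is the same for almost every $\theta$, and by continuity for every $\theta$. All level sets of $\psi$ are therefore dilates of one ellipsoid. Consequently, $\phi=\psi^*$ is a function of a Euclidean norm.

Finally, the function

$$
u\longmapsto u^2\phi(a/u)=\mathbb E\,[\,|\langle a,\xi\rangle|-u\,]_+^2,\qquad u>0,
$$

determines the law of $|\langle a,\xi\rangle|$, because its second derivative is twice the tail probability almost everywhere. This law thus depends only on a Euclidean norm of $a$. Taking second moments shows that the norm is proportional to $(a^T\Sigma a)^{1/2}$. Hence $\mu$ is elliptical up to sign, a contradiction. ∎

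Part (i) of the next theorem extends to random loads the classical single-load equivalence of stress design and compliance design (see Bendsøe *et al.* 1994). The convex problem in it is equivalent to minimizing the expected compliance, as studied by Alvarez and Carrasco (2005).

**Theorem 4.** *Fix $\mu$ and let $\underline x=0$.*

*(i) Suppose that $\mu$ is elliptical up to sign, and let $Z=|\langle a,\xi\rangle|$ with $a^T\Sigma a=1$. For any instance, let $\hat S$ solve*

$$
A=\min\Bigl\{\sum_i|\Sigma^{1/2}s_i|\ \Big|\ BS=F\Bigr\}.
$$

*For $\delta>0$, let $w_\delta$ be the unique positive root of $\mathbb E[AZ-w]_+^2=\delta w$. Then the design $x_i=w_\delta|\Sigma^{1/2}\hat s_i|/A$ is globally optimal in $(\mathcal P^\delta)$, and*

$$
\operatorname{val}(\mathcal P^\delta)=\operatorname{val}(\mathcal S^\delta)=w_\delta .
$$

*(ii) Otherwise, there are constants $\delta>0$ and $W'>W>0$ such that, for plane trusses with law $\mu$, it is strongly NP-hard to distinguish $\operatorname{val}(\mathcal P^\delta)\le W$ from $\operatorname{val}(\mathcal P^\delta)>W'$.*

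*Proof.* (i) We have $\phi(a)=\varphi(|\Sigma^{1/2}a|)$, where $\varphi(r)=\mathbb E[rZ-1]_+^2$ is convex and nondecreasing. By Jensen's inequality, every static pair of weight $w$ satisfies

$$
\Gamma(x,S)\ge w\,\varphi\Bigl(\frac1w\sum_i|\Sigma^{1/2}s_i|\Bigr)\ge w\,\varphi(A/w)=\frac{\mathbb E[AZ-w]_+^2}{w}.\tag{13}
$$

The numerator on the right is continuous, nonincreasing in $w$, and positive at $w=0$. Hence $w_\delta$ is well defined, and $\operatorname{val}(\mathcal S^\delta)\ge w_\delta$.

The stated design, together with $\hat S$, has weight $w_\delta$ and attains equality in (13). The optimality conditions for $\hat S$ give a multiplier $Y\in\mathbb R^{n\times d}$ with $Y^Tb_i=\Sigma\hat s_i/|\Sigma^{1/2}\hat s_i|$ whenever $\hat s_i\ne0$. The pair is therefore elastic, with $U=(A/w_\delta)Y\Sigma^{-1}$.

(ii) Take the data of Lemma 6, and put $a_j=\nabla\psi(g_j)$. By (12), all $a_j$ and $g_j$ are nonzero. In particular, $k\ge2$.

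The $a_j$ are not all parallel. Indeed, the last expression in (12) is strictly increasing along rays wherever it is positive. Parallel vectors would thus satisfy $a_j=\pm a_1$, and then $g_j=\pm g_1$ with the same signs. This is incompatible with the two relations in Lemma 6.

Let $B\in\mathbb R^{(k-1)\times k}$ have its kernel spanned by $\alpha$. Since no $\alpha_j$ vanishes, any $k-1$ columns of $B$ are independent. Let $x^*=\mathbf 1$, let $S^*$ have rows $a_j$, and put $F=BS^*$ and $\delta_0=\sum_j\phi(a_j)$.

Every static pair has $s_j=a_j+\alpha_jy$ for some $y\in\mathbb R^d$. By Fenchel's inequality,

$$
\Gamma(x,S)+c\,w(x)\ge\sum_j\langle g_j,s_j\rangle=\sum_j\langle g_j,a_j\rangle=\delta_0+ck .
$$

If $w(x)\le k$ and $\Gamma(x,S)\le\delta_0$, equality holds term by term. Then $s_j=x_ja_j$, that is, $\alpha_jy=(x_j-1)a_j$ for every $j$. Since the $a_j$ are not all parallel, $y=0$ and $x=\mathbf 1$. This pair is not elastic, because $a_j=U^Tb_j$ would imply $\sum_j\alpha_ja_j=0$.

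By Lemma 2, there is $\epsilon>0$ such that no instance sufficiently close to $(B,F)$ has an elastic pair with $w\le k+2\epsilon$ and $\Gamma\le\delta_0+\epsilon$. Choose a rational $\delta\in(\delta_0,\delta_0+\epsilon)$. Replace $B$ and $S^*$ by close rational approximations with $\Gamma(\mathbf 1,S^*)<\delta$, and redefine $F=BS^*$. Theorem 2 applies with $\delta'=\delta$, $W=k+\epsilon$ and $W'=k+2\epsilon$. ∎

*Example 2 (Gaussian loads).* For a centred Gaussian load, part (i) shows that one layout, suitably scaled, is globally optimal for every $\delta>0$.

Now let $d\ge2$, and let $\xi$ be Gaussian with a nonzero mean, as when a dead load is added. The ratio $\mathbb E\langle a,\xi\rangle^4/(\mathbb E\langle a,\xi\rangle^2)^2$ equals 3 for $a\ne0$ orthogonal to the mean, and is smaller for every other $a\ne0$. The law is therefore not elliptical up to sign, and part (ii) applies.

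## 8 Conclusions

The stable relaxation admits an approximation guarantee that is independent of the ground structure and of the load distribution. It is obtained by solving the convex plastic problem and scaling the result. Unless P = NP, no polynomial-time method has a better worst-case guarantee at any relative size of the relaxation parameter. With zero lower bounds, the plastic bound is exact for laws that are elliptical up to sign, and every other law gives a problem that is hard to approximate.

These are worst-case statements. The hard trusses contain short, heavily loaded bars, and the number of scenarios in our construction grows as the factor approaches $\rho(\eta)$. For an individual non-elliptical law, Corollary 1 shows that the worst-case ratio of the plastic bound cannot be improved in polynomial time unless P = NP, but we have not computed that ratio.
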